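# Full-Information Regret for Adversarial Bandits with Running Totals and Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial multi-armed bandits in which pulling an arm reveals its cumulative loss so far, as buying a stock reveals its price. The player still receives one number per round and observes nothing about the other arms. We show that this feedback is essentially as good as seeing all $n$ losses. For non-negative losses of unknown scale, our algorithm `UMAB-RT` has regret $O\big(\sqrt{\log n\sum_t\|\ell_t\|_\infty^2}+n\ell_\infty\log^2T\big)$. The first term is the optimal full-information rate, and the second is optimal up to logarithmic factors. For signed losses of unknown scale, the worst-case rate returns to $\sqrt{nT}$, so gains and losses are separated by a polynomial factor. Running totals also reduce the regret with switching costs from $T^{2/3}$ to $\sqrt T$, and recover the leading term of mirror descent in linear bandits.

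## 1 Introduction

In the adversarial multi-armed bandit (AMAB) problem, a player picks one of $n$ arms in each of $T$ rounds and sees only that arm's loss. This restriction has a well-known price: the optimal regret is of order $\sqrt{nT}$, against $\sqrt{T\log n}$ with full information [ACFS02, CL06]. The same gap appears when no bound on the losses is known. With full information, `AdaHedge` has regret $O(\sqrt{\log n\sum_t\|\ell_t\|_\infty^2})$ [REGK14]. For non-negative losses, Chen and Zhang [CZ23] obtained the bandit analogue $\tilde O(\sqrt{n\sum_t\|\ell_t\|_\infty^2})$.

The applications that motivate unbounded losses offer feedback that the bandit model discards. In the stock experiment of [CZ23], a loss is the difference between consecutive prices. The current price therefore gives the stock's *running total*, including the days on which it was not held. Similarly, a store can report its sales to date, and a selected model can be scored on all the data collected so far.

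It is not clear that this helps. With one query per round, most of the player's totals are at least about $n$ rounds old. Even complete loss vectors, if they arrive $n$ rounds late, allow no better regret than $\sqrt{nT\log n}$ [WO02]. Moreover, refreshing a total costs a pull. We therefore ask:

> Can **one running total per round** give the **optimal and adaptive full-information** regret, **without** prior knowledge of the scale of the losses?

| Algorithm | Feedback | Unbounded losses | Regret |
|---|---|---|---|
| [REGK14] | all $n$ losses | signed | $O(\sqrt{S\log n})$ |
| [CZ23] | own loss | non-negative | $\tilde O(\sqrt{nS})$ |
| [CZ24] | own loss | signed | $O(\ell_\infty\sqrt{nT})$ |
| **`UMAB-RT`** | one running total | non-negative | $O(\sqrt{S\log n}+n\ell_\infty\log^2T)$ |
| **Lower bound** | one running total | non-negative | $\Omega(\ell_\infty(\sqrt{T\log n}+n\log(T/n)))$ |
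| **`UMAB-RT`, lower bound** | one running total | signed | $\tilde\Theta(\ell_\infty\sqrt{nT})$ |

*Table 1: Our results and earlier work, with $S=\sum_t\|\ell_t\|_\infty^2$.*

We make three contributions.

1. We answer the question positively for non-negative losses. Our scale-free algorithm removes the factor $\sqrt n$ from the leading term, and we prove a nearly matching lower bound. The main tool is a sampling rule that plays, in expectation, according to up-to-date weights that the player does not know.
2. We answer it negatively for signed losses. We determine, up to logarithmic factors, the trade-off between exploration and missed gains.
3. We show that running totals remove two other prices of bandit feedback: the exponent $2/3$ under switching costs, and the extra dimension factor in the leading term for linear bandits.

These improvements come from the different feedback. In the ordinary bandit model the factor $\sqrt n$ is unavoidable.

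## 2 Problem Setup and Related Works

Write $[n]=\{1,\dots,n\}$. Let $\mathbf e_k$ be the $k$th unit vector and $\mathbf 1_n$ the all-ones vector. For losses $\ell_1,\dots,\ell_T\in\mathbb R^n$, define
$$L_t=\sum_{s\le t}\ell_s,\qquad L^\star=\min_kL_{T,k},\qquad \ell_\infty=\max_{t,k}|\ell_{t,k}|,\qquad \ell_\infty^-=\max_{t,k}\max(-\ell_{t,k},0).$$
The player knows $T\ge n\ge2$, but neither $\ell_\infty$ nor $\ell_\infty^-$. The symbols $O$ and $\Omega$ hide only absolute constants.

**Adversarial bandit with running totals:** An oblivious adversary fixes the losses. In round $t$ the player chooses $k_t$, suffers $\ell_{t,k_t}$, and observes the single number $L_{t,k_t}$. We write
$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\ell_{t,k_t}-L^\star\Big],\qquad Q=\mathbb E\sum_{t=1}^T\ell_{t,k_t}^2\le\sum_{t=1}^T\|\ell_t\|_\infty^2 .$$
Our algorithms are not even told their own loss. Our lower bounds hold even if a pull reveals the arm's entire history.

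### 2.1 Related Works

**Scale-free algorithms:** Adaptation to an unknown scale is well understood with full information [REGK14, OP18]. For bandits, Hadiji and Stoltz [HS23] obtained $O(\ell_\infty\sqrt{nT\log n})$, and Putta and Agrawal [PA22] gave data-dependent bounds. Chen and Zhang improved the dependence of those bounds on $n$ and observed that gains are harder to handle than losses [CZ23]. They later reached the minimax rate [CZ24].

**Richer feedback:** Observing $m$ current losses per round gives regret $\tilde\Theta(\sqrt{nT/m})$ [SBCA14], so the full-information rate takes nearly $n$ observations per round. Delayed or batched feedback multiplies the leading term of the regret [WO02, HC22, QW26]. We know of no earlier published analysis of running totals that are revealed only by pulling. Appendix A credits the techniques we borrow.

## 3 Algorithm and Analysis

The player stores an old weight for each arm and draws a *scout* from these weights. The scout's total reveals how wrong its stored weight was. In the next round, the player *repeats* the scout with a probability that is higher if the weight was too small and lower if it was too large. Averaged over the choice of scout, this corrects all $n$ weights at once.

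Fix an exploration rate $\gamma\in[0,1/2]$ and let $\Lambda=\ln(2T)$. For a regret budget $B>0$, set
$$\eta=\frac{\ln(2n)}{B},\qquad \Gamma=\frac{B}{n\Lambda},\qquad C=\frac{\Gamma}{10^6\Lambda},\qquad x_0=\frac{1-\gamma}{n}.$$
Let $\phi:\mathbb R\to(0,\infty)$ be the inverse of the increasing map
$$x\mapsto\frac1\eta\ln\frac{x}{x_0}+\Gamma\Big(\frac1{x_0}-\frac1x\Big).$$
The weight function is $\psi=\gamma/n+\phi$, so $\psi(0)=1/n$. It corresponds to an entropy regularizer with a small log-barrier. The tolerance interval around $a\in\mathbb R$ is
$$J(a)=\Big[a-\frac{\Gamma}{100\,\psi(a)},\ a+\frac{\Gamma}{100\,\psi(a)}\Big].$$
Throughout, $M$ is the largest absolute total observed so far. We have not optimized the constants.

> **Algorithm 1: `UMAB-RT`, Unbounded AMAB with Running Totals**
>
> Set $B=0$ and repeat the following *phase*.
> 1. *Sweep.* Play independent uniform arms until every arm has been played in this sweep and $M>0$. Let $Y_k$ be the last total seen for arm $k$.
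> 2. Set $B\leftarrow\max(2B,M/T)$.
> 3. *Run.* Execute Algorithm 2 until one round after its first alarm.

A run maintains a *clock* $\lambda_t$ and an *anchor* $a_{t,k}$ for each arm. The anchor is the arm's last recorded lead over the clock. The subscript $t$ refers to the end of round $t$. Put
$$v_{t,k}=\psi(a_{t,k}),\qquad V_t=\sum_kv_{t,k},\qquad q_t=v_t/V_t .$$
If the sweep ends in round $s$, the clock and the anchors are taken to be zero up to time $s$. Round $s$ is not a scout round.

> **Algorithm 2: Scout and Repeat**
>
> In each round $t$, draw $U_t$ uniformly from $[0,1]$.
> 1. *Scout.* If $U_t\le1/2$, play $k\sim q_{t-1}$. Let $z=\lambda_{t-1}-(L_{t,k}-Y_k)$, and let $y$ be its projection onto $J(a_{t-1,k})$. If $y=z$, move the anchor of $k$ to $z$. Set
> $$\rho_t=\frac14+2\,\frac{\psi(y)-v_{t-1,k}}{q_{t-1,k}}-\frac{V_t-V_{t-1}}{2V_t}.$$
> 2. *Repeat.* Otherwise, if $t-1$ was a scout round and $U_t>1-\rho_{t-1}$, play $k_{t-1}$ again.
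> 3. Otherwise, play $k_t\sim q_{t-2}$.
> 4. Call a repeat round *measured* if $U_t>7/8$. In a measured round, compute $\ell_{t,k_t}$ from the two consecutive totals, clip it to $[-C,C]$, and let $u_t$ be $16$ times the result. In other rounds let $u_t=0$.
> 5. Set $\lambda_t=\lambda_{t-1}+u_t-b_t$, where $b_t=17C\cdot\mathbb 1(V_{t-1}>2)$.
> 6. Raise an *alarm* if (a) a scout has $y\ne z$, (b) a measured loss exceeds $C$ in absolute value, (c) $V_t>3$, (d) $M>BT$, or (e) $\eta\sum_{r=s+1}^tu_r^2>B$.

Lemma 2 below shows that $\rho_t\in[1/8,3/8]$, so the rule is well defined. Multiplying all losses by a positive constant leaves every action distribution unchanged.

### 3.1 Non-negative loss

Our main result needs no uniform mixing during the runs.

**Theorem 1.** *For any $\ell_1,\dots,\ell_T\in\mathbb R_+^n$, Algorithm 1 with $\gamma=0$ satisfies*
$$\mathcal R_T\le O\Big(\sqrt{Q\log n}+n\ell_\infty\log^2T\Big).$$

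Since $Q\le\sum_t\|\ell_t\|_\infty^2$, the leading term matches that of `AdaHedge` in Table 1. Since also $Q\le\ell_\infty(L^\star+\mathcal R_T)$, the theorem gives the small-loss bound $O(\sqrt{\ell_\infty L^\star\log n}+n\ell_\infty\log^2T)$.

The proof uses only that $\ell_{t+1}$ is fixed before round $t$ is played. It therefore covers adversaries that react with a lag of one round, with $\ell_\infty$ read as a deterministic bound. Neither this lag nor an additive term linear in $n$ can be dropped.

**Theorem 2.** *Let $T\ge16n$, and let the losses be known to lie in $[0,1]$. For every algorithm:*

*(a) some fixed sequence forces $\mathcal R_T=\Omega(\sqrt{T\log n}+n\log(T/n))$;*

*(b) an adversary that sees $k_t$ before choosing $\ell_{t+1}$ can force $\mathcal R_T=\Omega(\sqrt{nT})$.*

In particular, the oblivious minimax regret is $\Theta(\ell_\infty\sqrt{T\log n})$ once $T\ge n^2\log^3n$.

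**Proof sketch of Theorem 1.** Let $\mathcal F_t$ be the history through round $t$. For every arm, whether or not it is scouted, define
$$z_{t,k}=\lambda_{t-1}-(L_{t,k}-Y_k),\qquad y_{t,k}=\operatorname{proj}_{J(a_{t-1,k})}(z_{t,k}),\qquad w_{t,k}=\psi(y_{t,k}),$$
and let $W_t=\sum_kw_{t,k}$. The player does not know these quantities. They are nevertheless $\mathcal F_{t-1}$-measurable, because the losses are fixed.

**Lemma 1.** *Let $t<T$ be a round of a run with no alarm before $t$. Then*
$$\mathbb E[\mathbf e_{k_{t+1}}\mid\mathcal F_{t-1}]=w_t+(1-W_t)\,q_{t-1}.$$
*Moreover, given $\mathcal F_{t-1}$, round $t+1$ is measured on arm $k$ with probability $q_{t-1,k}/16$.*

Thus the player follows the current weights $w_t$ exactly in expectation. The weights need not sum to one, and the remainder $1-W_t$ is placed on $q_{t-1}$.

The clock accounts for this remainder. Let $\Psi(x)=\int_0^x\psi$. To first order, the potential $\sum_k\Psi(y_k)-\lambda$ changes by at most $(W_t-1)u_{t+1}-\langle w_t,\ell_{t+1}\rangle$. By Lemma 1, the expectation of this expression is minus the player's expected loss, up to clipping.

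No loss is ever divided by the probability of an arm. The second-order term is therefore of order $\eta\sum_kq_{t-1,k}\ell_{t+1,k}^2$, as with full information.

Clipping and projection cost little, because affected arms trigger an alarm at a rate proportional to their mass. Conversely, the log-barrier makes a weight of size $v$ change slowly over the roughly $1/v$ rounds between two of its scouts. Hence alarms stop once $B$ reaches the claimed bound. Appendix B gives the full proof.

### 3.2 General loss

A gain on a rarely played arm can be large and go unnoticed for a long time. We control this by taking $\gamma>0$. Let $\mathrm{Gap}=\frac1n\sum_k(L_{T,k}-L^\star)$, which is at most $2\sum_t\|\ell_t\|_\infty$.

**Theorem 3.** *For any $\ell_1,\dots,\ell_T\in\mathbb R^n$ and $\gamma\in(0,1/2]$, Algorithm 1 satisfies*
$$\mathcal R_T\le\gamma\,\mathrm{Gap}+O\Big(\sqrt{Q\log n}+n\big(\ell_\infty+\ell_\infty^-/\gamma\big)\log^2T\Big).$$

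The choice $\gamma=\frac12\sqrt{n/T}$ gives $\tilde O(\ell_\infty\sqrt{nT})$. The conflict between the two terms involving $\gamma$ is inherent.

**Theorem 4.** *Let $m\in[T]$. Suppose an algorithm has regret at most $(n-1)T/(4m)$ on the constant sequence $\ell_t=(0,1,\dots,1)$. Then changing $m$ entries produces a sequence with $\ell_\infty^-=\ell_\infty$ on which $\mathcal R_T\ge m\ell_\infty/4$. Consequently, every algorithm has $\mathcal R_T=\Omega(\ell_\infty\sqrt{nT})$ on some nonzero sequence.*

Taking $m$ of order $n/\gamma$ shows that the trade-off in Theorem 3 is optimal up to logarithmic factors. The obstacle is the combination of gains with an unknown scale. If a bound on $\ell_\infty^-$ is known, one can shift the losses and use Theorem 1.

In ordinary bandits, both signs have minimax rate $\ell_\infty\sqrt{nT}$. With running totals, the asymmetry observed in [CZ23] becomes a factor $\sqrt{n/\log n}$ in the minimax regret for large $T$.

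## 4 Applications

We give two further results, both for losses of known scale. Their proofs are in Appendix D.

**Applications to trading with fees.** Suppose that each change of arm adds one unit to the regret. With bandit feedback, the minimax regret is $\tilde\Theta(n^{1/3}T^{2/3})$ [DDKP14].

**Theorem 5.** *With running totals, losses in $[0,1]$ and unit switching costs, the minimax regret is $O(\sqrt{nT\log n})$ and $\Omega(\sqrt{nT})$.*

**Applications to portfolios.** Now the player chooses $x_t$ in a convex body $\mathcal K\subset\mathbb R^d$, suffers $\langle x_t,\ell_t\rangle$, and observes only $\langle x_t,L_t\rangle$.

**Theorem 6.** *Let $F:\mathcal K\to[0,D^2]$ be $1$-strongly convex for a norm $\|\cdot\|$. Suppose that $\|\ell_t\|_*\le G$ and $|\langle x,\ell_t\rangle|\le1$ for all $t$ and all $x\in\mathcal K$. Then some algorithm has regret at most*
$$DG\sqrt{2T}+O\big((d^{5/3}T^{1/3}+d^{9/2})\log T\big).$$

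The leading term is the standard full-information bound of mirror descent, including its constant. On the Euclidean ball it is free of $d$, whereas the bandit rate there is $\tilde\Theta(\sqrt{dT})$ [JBIC26].

## 5 Conclusion

One running total per round gives the optimal full-information regret, up to an additive term, for non-negative losses of unknown scale. This fails for gains of unknown scale and for adversaries that react immediately. We leave open the exact additive term, which lies between $n\log(T/n)$ and $n\log^2T$, and the best lower-order term for linear losses. Our results are theoretical, and practical use would require smaller constants.

## A Additional Discussion about closely related works

The closest work is [CZ23]. Like its algorithms, ours tunes the learning rate by incurred squared losses and uses a doubling clipping threshold. There the log-barrier is the whole regularizer, and its range of order $n\log T$ produces the factor $\sqrt n$. Here it only slows down small weights, and it contributes an additive term.

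Adding a small log-barrier to the entropy is due to [BCL18]. Favoring the most recently played arm was used for path-length bounds in [BLLW19]. Correcting a proposal by an observed weight ratio resembles rejection sampling. The difference is that our proposals are played and paid for, so Lemma 1 must cancel their contribution as well.

Theorem 4 hides a large gain on a neglected arm, as in [HS23]. Theorem 5 adapts the shrinking dartboard of [GVW10]. Theorem 6 applies the one-point estimators of [FKM05, AHR08] to the error in the totals.

## B Proof of Theorems 1 and 3

### B.1 Main proof and statement of technical lemmas

Assume $\ell_\infty>0$, and let $\kappa=\ell_\infty+\ell_\infty^-/\gamma$ with $0/0=0$. For a best arm $k^\star$, define
$$p^\dagger=(1-\gamma)\mathbf e_{k^\star}+\gamma\mathbf 1_n/n .$$
Its total loss is $L^\star+\gamma\,\mathrm{Gap}$, so it suffices to bound the regret against $p^\dagger$.

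Write $\delta_t=\lambda_t-\lambda_{t-1}$. We will use
$$-33C\le\delta_t\le16C,\qquad \eta C\le10^{-6},\qquad z_{t+1,k}-z_{t,k}=\delta_t-\ell_{t+1,k}.\tag{1}$$

**Lemma 2.** *We have $0<\psi'\le\eta\psi$, and $|\psi(y)-\psi(a)|\le\psi(a)/99$ for $y\in J(a)$. Throughout a run, $V_t\le4$, $q_{t-1}\le2q_t$ and $\rho_t\in[1/8,3/8]$. For every $x\in\mathbb R$,*
$$\Psi(x)\ge\frac{\gamma x}{n}-\frac1{n\eta}-\Gamma\ln\Big(1+\frac{|x|}{\Gamma}\Big).\tag{2}$$

**The stopped game.** Take $v_{t,k}=1/n$ during sweeps. Call arm $k$ *overdue* after round $t$ if the last $\lceil32\Lambda/v_{t,k}\rceil$ rounds all belong to the current phase and $k$ was neither swept nor scouted in them.

During such a stretch the arm's weight $v$ is constant. Each round sweeps or scouts it with conditional probability at least $v/8$. A union bound over arms and starting rounds shows that some arm becomes overdue with probability at most $nTe^{-4\Lambda}\le1/T$.

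For the analysis, stop the game when an arm first becomes overdue: immediately during a sweep, and one round later during a run. The discarded rounds contribute at most $2\ell_\infty$ to the expected regret. Lemmas 3–6 concern this stopped game.

In the stopped game, a sweep lasts at most $32n\Lambda+1$ further rounds once $M>0$. A run that starts after round $s$ ends at $\tau=\min(\sigma+1,T)$, where $\sigma$ is its first round with an alarm or an overdue arm. In particular, $\{t<\tau\}\in\mathcal F_{t-1}$. Call a run *large* if $B\ge\ell_\infty/T^2$.

**Lemma 3.** *In every round of a run, $z_{t,k}-y_{t,k}\le40n\Lambda\,\ell_\infty^-/\gamma$ for all $k$. If $\ell_\infty\le C$, then $z_{t,k}=y_{t,k}$. Also, $|Y_k-L_{s,k}|\le40n\Lambda\ell_\infty$.*

**Lemma 4.** *Conditionally on the history at its start, a large run has expected regret $O(B+n\Lambda\kappa)$ against $p^\dagger$.*

**Lemma 5.** *Every budget is at most*
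$$\bar B=2\cdot10^6\,n\Lambda^2\ell_\infty+32\sqrt{\ln(2n)\textstyle\sum_t\ell_{t,k_t}^2}.$$

**Lemma 6.** *The rounds before the first large run, or all rounds if there is none, have expected regret $O(n\Lambda\kappa)$ against $p^\dagger$.*

Budgets at least double from one run to the next. By Lemma 5, they sum to at most $2\bar B$, and there are $O(\Lambda)$ large runs. The sweep following each large run costs $O(n\Lambda\ell_\infty)$. Lemmas 4 and 6 therefore bound the expected regret against $p^\dagger$ by
$$O\big(\mathbb E\bar B+n\Lambda^2\kappa\big)=O\big(\sqrt{Q\log n}+n\kappa\log^2T\big),$$
where the last step is Jensen's inequality. This proves both theorems. ∎

The comparator enters the proofs below only through pathwise inequalities. This justifies the remark on lagged adversaries after Theorem 1.

### B.2 Proof of technical lemmas

#### Proof of Lemma 1

Write $q=q_{t-1}$ and $v=v_{t-1}$. Round $t+1$ belongs to the run whatever happens in round $t$.

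If $t$ is not a scout round, then $q_t=q$, and $k_{t+1}$ has law $q$. If round $t$ scouts arm $k$, then $q_t=q+\frac{V_t-V_{t-1}}{V_t}(\mathbf e_k-q)$. In that case $k_{t+1}$ has law
$$\tfrac12q_t+\rho_t\mathbf e_k+\big(\tfrac12-\rho_t\big)q=q+\Big(\frac14+2\,\frac{w_{t,k}-v_k}{q_k}\Big)(\mathbf e_k-q).$$
Arm $k$ is scouted with probability $q_k/2$. Both $\sum_kq_k(\mathbf e_k-q)$ and $\sum_kv_k(\mathbf e_k-q)$ vanish. Averaging therefore gives
$$q+\sum_kw_{t,k}(\mathbf e_k-q)=w_t+(1-W_t)q .$$
Since $\rho_t\ge1/8$, round $t+1$ is measured on $k$ exactly when round $t$ scouts $k$ and $U_{t+1}>7/8$. This has probability $q_k/16$. ∎

#### Proof of Lemma 2

Differentiating the definition of $\phi$ gives
$$\phi'=\Big(\frac1{\eta\phi}+\frac{\Gamma}{\phi^2}\Big)^{-1}\le\min\Big(\eta\phi,\frac{\phi^2}{\Gamma}\Big).$$
Hence $\psi'\le\eta\psi$, and both $1/\phi$ and $1/\psi$ are $(1/\Gamma)$-Lipschitz. For $y\in J(a)$ this gives $|1/\psi(y)-1/\psi(a)|\le1/(100\psi(a))$, which implies the ratio bound.

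Each stored weight thus changes by a relative amount of at most $1/99$ per round. This gives $q_{t-1}\le2q_t$. Since $V_t\le3$ before the first alarm, it also gives $V_t\le3(100/99)^2<4$. Consequently $|\rho_t-1/4|\le8/99+1/196<1/8$.

Finally, differentiation verifies that
$$\Psi(x)=\frac{\gamma x}{n}+\frac{\phi(x)-x_0}{\eta}+\Gamma\ln\frac{\phi(x)}{x_0}.$$
Inequality (2) follows from $x_0\le1/n$ and $x_0/\phi(x)\le1+|x|/\Gamma$. ∎

#### Proof of Lemma 3

Let $v=v_{t-1,k}$. The anchor $a_{t-1,k}$ equals $z_{t',k}$, where $t'$ is the round in which it was set. For an initial anchor, $t'$ is the arm's last pull in the sweep.

Before round $\sigma$, every scout resets its anchor and no arm is overdue. Since $t\le\sigma+1$,
$$t-t'\le32\Lambda/v+2\le40\Lambda/v .$$
Taking $t=s+1$ gives the bound on $|Y_k-L_{s,k}|$.

Next, $34C\cdot40\Lambda/v\le\Gamma/(100v)$, which is the radius of $J(a_{t-1,k})$. If $\ell_\infty\le C$, then by (1) the lead moves by at most $34C$ per round, so it stays in this interval.

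In general the lead rises by at most $16C+\ell_\infty^-$ per round. It therefore exceeds the right endpoint by at most $40\Lambda\ell_\infty^-/v$, and $v\ge\gamma/n$. ∎

#### Proof of Lemma 4

Let $\bar\ell_t$ be $\ell_t$ clipped entrywise to $[-C,C]$. For $s<t\le\tau$, define
$$\Phi_t=\sum_k\Psi(y_{t,k}+\delta_t)-\lambda_t .$$
Unless otherwise indicated, sums over $t$ range over $s<t<\tau$.

**Irregular arms.** Call $k$ *regular* at $t$ if $y_{t,k}=z_{t,k}$, $y_{t+1,k}=z_{t+1,k}$ and $|\ell_{t+1,k}|\le C$. Let $\mu_t$ be the $q_{t-1}$-mass of the other arms.

At most two rounds of a run raise an alarm. Round $t$ raises alarm (a) with conditional probability $\frac12q_{t-1}\{k:y_{t,k}\ne z_{t,k}\}$, and Lemma 1 gives the probability of alarm (b). Hence
$$\mathbb E\sum_{s<t\le\tau}q_{t-1}\{k:y_{t,k}\ne z_{t,k}\}\le4,\qquad \mathbb E\sum_tq_{t-1}\{k:|\ell_{t+1,k}|>C\}\le32 .$$
Together with $q_{t-1}\le2q_t$, these give
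$$\mathbb E\sum_t\mu_t\le44.\tag{3}$$

**One step.** Whether or not the anchor moves in round $t$, the point $y_{t,k}$ is the projection of $z_{t,k}$ onto $J(a_{t,k})$. Thus $y_{t,k}$ and $y_{t+1,k}$ lie in the same tolerance interval, and by (1) they differ by at most $33C+\ell_\infty$.

By Lemma 2, within distance $33C$ of that interval we have
$$\psi\le2v_{t-1,k}\le8q_{t-1,k},\qquad \psi'\le8\eta q_{t-1,k}.$$
The $k$th term of $\Phi$ changes by the integral of $\psi$ from $y_{t,k}+\delta_t$ to $y_{t+1,k}+\delta_{t+1}$.

For a regular arm, this segment has signed length $\delta_{t+1}-\ell_{t+1,k}$. It lies within $|\delta_t|+|\delta_{t+1}|+|\bar\ell_{t+1,k}|$ of $y_{t,k}$. The integral is therefore at most
$$w_{t,k}(\delta_{t+1}-\ell_{t+1,k})+24\eta q_{t-1,k}\big(\delta_t^2+\delta_{t+1}^2+\bar\ell_{t+1,k}^2\big).$$
For an irregular arm, both the integral and the first term of this expression are $O(q_{t-1,k}(C+\ell_\infty))$ in absolute value.

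If $b_{t+1}>0$, then $W_t\ge\frac{98}{99}V_t>\frac32$. Summing over arms gives
$$\begin{aligned}\Phi_{t+1}-\Phi_t\le{}&\underbrace{(W_t-1)u_{t+1}-\langle w_t,\ell_{t+1}\rangle}_{①}\\&+\underbrace{24\eta\big(\delta_t^2+\delta_{t+1}^2+\langle q_{t-1},\bar\ell_{t+1}^2\rangle\big)-\tfrac12b_{t+1}}_{②}+O\big(\mu_t(C+\ell_\infty)\big).\end{aligned}$$

**Bounding ①.** By Lemma 1, $\mathbb E[u_{t+1}\mid\mathcal F_{t-1}]=\langle q_{t-1},\bar\ell_{t+1}\rangle$. This differs from $\langle q_{t-1},\ell_{t+1}\rangle$ by at most $\mu_t\ell_\infty$, and $|W_t-1|\le4$. Using the first claim of Lemma 1, the fact that $\{t<\tau\}\in\mathcal F_{t-1}$, and (3), we get
$$\mathbb E\sum_t①\le-\mathbb E\sum_t\ell_{t+1,k_{t+1}}+O(\ell_\infty).$$

**Bounding ②.** We have $\delta_{s+1}=0$ and $\delta_t^2\le2u_t^2+34Cb_t$. Each $b_{t+1}$ thus has total coefficient at most $1632\eta C-\frac12<0$.

Lemma 1 gives $\mathbb E[u_{t+1}^2\mid\mathcal F_{t-1}]=16\langle q_{t-1},\bar\ell_{t+1}^2\rangle$. Alarm (e) ensures
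$$\eta\sum_{s<t\le\tau}u_t^2\le B+2\eta(16C)^2\le2B .$$
Hence $\mathbb E\sum_t②\le O(B)$. Adding the first round of the run, we obtain
$$\mathbb E\sum_{t=s+1}^\tau\ell_{t,k_t}\le\mathbb E[\Phi_{s+1}-\Phi_\tau]+O(B+\ell_\infty).\tag{4}$$

**Endpoints.** We have $y_{s+1,k}\in J(0)$. This interval has radius $n\Gamma/100$, and $\psi\le2/n$ on it. Thus $\Phi_{s+1}\le B$.

Every lead, and hence every anchor and every $y_{t,k}$, is at most $T(33C+\ell_\infty)$ in absolute value. In a large run, the logarithm in (2) is therefore $O(\Lambda)$. Since $n\Gamma\Lambda=B$ and $1/\eta\le B$,
$$-\Phi_\tau\le\lambda_{\tau-1}-\frac\gamma n\sum_ky_{\tau,k}+O(B).$$
Also $\psi(y_{\tau,k^\star})\le5$, which implies $y_{\tau,k^\star}\le\ln(10n)/\eta+2n\Gamma=O(B)$. Lemma 3 now gives
$$\begin{aligned}-\Phi_\tau&\le\lambda_{\tau-1}-\langle p^\dagger,y_\tau\rangle+O(B)\\&\le\lambda_{\tau-1}-\langle p^\dagger,z_\tau\rangle+O(B+n\Lambda\kappa)\\&\le\langle p^\dagger,L_\tau-L_s\rangle+O(B+n\Lambda\kappa).\end{aligned}$$
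Substituting into (4) completes the proof. ∎

#### Proof of Lemma 5

Consider a run with $C\ge\ell_\infty$. Alarm (a) is excluded by Lemma 3. Alarms (b) and (d) are excluded because $\ell_\infty\le C\le B$ and $M\le T\ell_\infty$.

For alarm (c), we show by induction that $W_t\le5/2$. This holds at $t=s+1$. For the inductive step, recall that $y_t=z_t$, and consider two cases.

- If $V_{t-1}\le2$, then $W_{t+1}\le e^{17\eta C}W_t\le e^{17\eta C}\cdot\frac{200}{99}\le\frac52$.
- If $V_{t-1}>2$, then $\delta_t\le-C$. By (1) no lead increases, so $W_{t+1}\le W_t$.

Hence $V_t\le\frac{99}{98}W_t<3$.

Any alarm therefore implies either $C<\ell_\infty$ or condition (e). In the first case $B<10^6n\Lambda^2\ell_\infty$. In the second, $B^2<256\ln(2n)\sum_t\ell_{t,k_t}^2$. The next budget is at most $\max(2B,\ell_\infty)\le\bar B$, and the first budget is at most $\ell_\infty$. ∎

#### Proof of Lemma 6

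Let $\theta=\ell_\infty/T$. Let $t_0$ be the first round with $|L_{t,k_t}|>\theta$, or the last round of the game if there is none. Call a pair $(t,k)$ *low* if $t\le t_0$ and $L_{t,k}<-\theta$, and let $N$ count the low pairs.

At most one low pair is played. Every arm is played with conditional probability at least $\gamma/(8n)$ in every round. Hence $\ell_\infty^-\,\mathbb EN\le8n\ell_\infty^-/\gamma$.

For $t\le t_0$, let $r(t,k)$ be the number of consecutive low pairs of arm $k$ ending at $t$. Then $-L_{t,k}\le\theta+\ell_\infty^-r(t,k)$. So for $t<t_0$,
$$\ell_{t,k_t}=L_{t,k_t}-L_{t-1,k_t}\le2\theta+\ell_\infty^-\,r(t-1,k_t).$$
The pair $(t,k_t)$ is not low, so the stretches counted here for different $t$ are disjoint. The regret against any arm, on any prefix of the first $t_0$ rounds, is therefore at most $4\ell_\infty+2\ell_\infty^-N$.

If the game continues after $t_0$, then $M>\theta$. Alarm (d) ends any run that is not large by round $t_0+1$, and every later run is large. The remaining rounds before the first large run number $O(n\Lambda)$, and each costs at most $2\ell_\infty$. ∎

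## C Proof of Theorems 2 and 4

A *cell* is an arm together with an interval of rounds. Suppose we change only that arm's losses, from the start of the interval onward. The probability of pulling the arm within the interval stays the same, because the observations agree until the first such pull.

**Proof of Theorem 2(a).** The term $\sqrt{T\log n}$ is a lower bound even with full information [CL06, OP15].

For the other term, let $R$ be the algorithm's worst-case regret. In the base sequence, arm $1$ always has loss $1/2$ and all other arms have loss $1$.

Fix $k\ne1$ and an integer $t$ with $2R\le t\le T/4$. Let $P$ be the probability of pulling $k$ during $(t,4t]$. Change the losses of $k$ to $0$ on this interval and to $1/2$ afterwards. Its total becomes $T/2-t$, while the player's expected loss is at least $T/2-3tP/2$. Thus $t-3tP/2\le R\le t/2$, so $P\ge1/3$.

Apply this to $t=4^j\lceil2R\rceil$ for $j=0,1,\dots$. The intervals are disjoint, and each such pull costs $1/2$ on the base sequence. Hence
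$$R\ge\frac{n-1}{6}\Big\lfloor\log_4\frac{T}{\lceil2R\rceil}\Big\rfloor .$$
If $R\le\sqrt{nT}/16$, then $\lceil2R\rceil\le\sqrt{nT}/4$, and the right side is $\Omega(n\log(T/n))$. Otherwise the claim follows from $\sqrt{nT}\ge n\ln(T/n)$. ∎

**Proof of Theorem 2(b).** By an affine change we may use losses $\pm1$. Each arm's loss is a fair sign, which stays fixed until the arm is pulled and is then redrawn. The current signs are independent of the player's observations. So the player's expected loss is zero, and so is each $\mathbb EL_{T,k}$.

Choose an arm $i$ whose number of pulls $N_i$ has mean at most $T/n$, and any $j\ne i$. Then
$$\mathcal R_T\ge-\mathbb E\min(L_{T,i},L_{T,j})=\tfrac12\mathbb E|L_{T,i}-L_{T,j}|.$$
Consider the last observed total of $i$ minus that of $j$, with two final steps that reveal $L_{T,i}$ and $L_{T,j}$. This is a martingale.

Arm $i$ contributes at most $N_i+1$ increments, whose absolute values sum to $T$. By Cauchy–Schwarz, the square root $\mathcal S$ of the sum of squared increments is at least $T/\sqrt{N_i+1}$. By Markov's inequality, $\mathcal S\ge\sqrt{nT/3}$ with probability at least $1/2$.

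Burkholder's inequality [Bur73] states that $x\,\mathbb P(\mathcal S\ge x)\le3\,\mathbb E|Z|$ for every $x>0$ and every finite martingale with final value $Z$. It yields $\mathcal R_T\ge\sqrt{nT/3}/12$. ∎

**Proof of Theorem 4.** Take $\lfloor T/m\rfloor\ge T/(2m)$ disjoint intervals of length $m$. With the arms $k\ne1$, they form at least $(n-1)T/(2m)$ cells. Each pull in a cell costs one, so some cell is visited with probability at most $1/2$.

Set the losses in that cell to $-4T$. Its arm now has total at most $T-4Tm$, and the player's expected loss is at least $-2Tm$. The regret is at least $Tm=m\ell_\infty/4$. For the last claim, take $m=\lfloor\sqrt{nT}\rfloor$. ∎

## D Proof of Theorems 5 and 6

### D.1 Proof of Theorem 5

Repeat the following cycle. Play arms $1,\dots,n$ and record their totals $Y_k$. Draw $k$ with probability proportional to $e^{-\eta Y_k}$, and draw an independent exponential variable $X$ of rate $\eta$. Play $k$ until an observed total exceeds $Y_k+X$.

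Call a round *held* if it is not among the first $n+1$ rounds of its cycle. Given the start of a cycle, the probability that round $t$ is held on $k$ in that cycle is proportional to
$$e^{-\eta Y_k}e^{-\eta(L_{t-1,k}-Y_k)}=e^{-\eta L_{t-1,k}}.$$
Conditionally on being held, round $t$ therefore follows exponential weights exactly. That algorithm has regret at most $\ln n/\eta+\eta T/8$ [CL06].

A completed cycle is longer than its variable $X$. The number of completed cycles is thus dominated by a Poisson variable with mean $\eta T$. Each cycle has at most $n+1$ switches and $n+1$ rounds that are not held. The regret is at most
$$\frac{\ln n}{\eta}+\frac{\eta T}{8}+2(n+1)(1+\eta T).$$
Taking $\eta=\sqrt{\ln n/(nT)}$ gives the upper bound.

For the lower bound, set all losses to $1$. Take $h=\lfloor T/m\rfloor$ disjoint intervals of length $m=\lfloor\sqrt{nT}\rfloor$. If the expected number of switches exceeds $nh/4$, we are done.

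Otherwise, the player visits at most $h+nh/4$ of the $nh$ cells in expectation. Some cell is then missed with probability at least $1/4$. Setting its losses to zero forces regret at least $m/4$. ∎

### D.2 Proof of Theorem 6

For $\theta\in\mathbb R^d$, consider the density on $\mathcal K$ proportional to $\exp(-\beta\langle\theta,x\rangle-\beta F(x)/\eta)$. Let $Z(\theta)$ be its normalizer, $m(\theta)$ its mean, and $A(\theta)$ the square root of its covariance. Let $\mathbb B$ be the Euclidean unit ball.

**The full-information target.** The function $F(x)-\langle\ell_t,x\rangle^2/(2G^2)$ is convex. By Prékopa's theorem, the law of $\langle\ell_t,x\rangle$ under each of these densities is $\beta/(\eta G^2)$-strongly log-concave. Its variance is therefore at most $\eta G^2/\beta$ [BL76]. Taylor's theorem gives
$$\ln\frac{Z(L_t)}{Z(L_{t-1})}\le-\beta\langle m(L_{t-1}),\ell_t\rangle+\frac{\beta\eta G^2}{2}.$$
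We have $Z(0)\le\operatorname{vol}(\mathcal K)$. Bound $Z(L_T)$ from below by integrating over $(1-1/T)x^\star+\mathcal K/T$, where $x^\star$ is a best action. This shows that the sequence $m(L_{t-1})$ has regret at most
$$\frac{D^2}{\eta}+\frac{\eta G^2T}{2}+2+\frac{d\ln T}{\beta}.\tag{5}$$

**Two facts about log-concave laws.** Let $X$ be log-concave with mean zero and identity covariance. Borell's lemma gives $\mathbb Ee^{c|\langle e,X\rangle|}\le2$ for all unit vectors $e$, with an absolute $c>0$ [BGVV14]. Hence there is an absolute $r\in(0,1/2]$ with the following properties.

(i) The support of $X$ contains $2r\mathbb B$. Indeed, the support is convex, and the bounded fourth moment keeps $\mathbb E\max(\langle e,X\rangle,0)$ bounded below.

(ii) For $\|h\|_2\le r$, the law tilted by $e^{-\langle h,X\rangle}$ has mean $-h+O(\|h\|_2^2)$ and covariance $I+O(\|h\|_2)$, in Euclidean and operator norm respectively. This follows by expanding the exponential and testing against unit vectors.

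**The algorithm.** Use epochs of $2d$ rounds. The estimate $\theta_t$ is constant within an epoch and is initially zero. Write $m_t=m(\theta_t)$, $A_t=A(\theta_t)$ and $\varepsilon=r/(4\sqrt d)$.

In each epoch, let $f_t$ run through $\mathbf e_1,\dots,\mathbf e_d,-\mathbf e_1,\dots,-\mathbf e_d$, all multiplied by one fresh random sign. Let the $\xi_t$ be independent uniform unit vectors. Starting from $\bar x_1=m(0)$, play and update
$$x_t=\bar x_t+A_t(rf_t+\varepsilon\xi_t),\qquad \bar x_{t+1}=m_t-\frac{\beta d}{\varepsilon}\langle x_t,L_t-\theta_t\rangle A_t\xi_t .$$
After an epoch, choose any $\theta'$ with $|\langle x_t,\theta'-L_t\rangle|\le2d$ for all its rounds. This uses only observed numbers, and the true total $L'$ at the end of the epoch qualifies.

**The estimate stays accurate.** Let $H=25d^{3/2}/r$, and let $\beta\le c_0d^{-7/2}$ for a small absolute $c_0$. We claim that
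$$|\langle x,L_t-\theta_t\rangle|\le H\ \text{ on }m_t+A_t\mathbb B,\qquad \|A_t^{-1}(\bar x_t-m_t)\|_2\le\varepsilon.\tag{6}$$
By (i), the second inequality places $x_t$ in both $\mathcal K$ and $m_t+A_t\mathbb B$. Also by (i), one epoch changes $\langle x,L_t\rangle$ by at most $d/r$ on this ellipsoid. This proves the first inequality in the first epoch.

Suppose (6) holds throughout an epoch with parameters $\theta,m,A$. In the coordinates $A^{-1}(x-m)$, the played points are within $2\varepsilon$ of the points $\pm r\mathbf e_i$. The convex hull of the latter contains $4\varepsilon\mathbb B$, so the hull of the played points contains $2\varepsilon\mathbb B$.

On the played points, $|\langle x,L'-\theta'\rangle|\le4d$. Since this function is affine, it is at most $6d/\varepsilon=24d^{3/2}/r$ on $m+3A\mathbb B$. In particular, $\|A(\theta'-\theta)\|_2\le2H$.

By (ii), the mean moves by $O(\beta H)$ in these coordinates, and the covariance changes by a factor of at most two. The next ellipsoid thus lies in $m+3A\mathbb B$. Adding the drift $d/r$ proves the first inequality of (6) for the next epoch.

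Finally, whether or not an epoch ends at $t$, the update gives
$$\|A_{t+1}^{-1}(\bar x_{t+1}-m_{t+1})\|_2=O(\beta dH/\varepsilon)\le\varepsilon .$$
This completes the induction.

**The regret.** Let $h_t=\beta A_t(L_t-\theta_t)$, so that $\|h_t\|_2\le\beta H$ by (6). Averaging over $\xi_t$ gives $\bar x_{t+1}$ the conditional mean $m_t-A_th_t$. By (ii), $m(L_t)$ differs from this mean by $A_t$ times a vector of norm $O(\beta^2H^2)$.

The perturbation $x_{t+1}-\bar x_{t+1}$ has mean zero, and $\|A_t\ell_{t+1}\|_2\le1/(2r)$ by (i). Therefore
$$\mathbb E\langle x_{t+1},\ell_{t+1}\rangle\le\langle m(L_t),\ell_{t+1}\rangle+O(\beta^2d^3).$$
The regret exceeds (5) by at most $O(\beta^2d^3T)$. Choosing $\eta=\sqrt2D/(G\sqrt T)$ and $\beta=\min\{c_0d^{-7/2},(d^2T)^{-1/3}\}$ proves the theorem. ∎
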